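# Robust global tracking of strictly feasible trajectories in VTOL UAVs with coupled and bounded actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies full-pose tracking for a rigid VTOL vehicle whose force and torque are jointly confined to a convex set. The force–torque coupling may have any size, but zero torque must be available with some margin. The references are all trajectories of the model with bounded angular velocity and a uniform, arbitrarily small, actuation margin. Consider vehicles with at least four independent inputs. We prove that all these references can be tracked globally, robustly and exponentially, with an overshoot of the order of the square root of a small initial error, if and only if the torques span either the whole space or a plane on which the inverse inertia is not isotropic. The same holds for three-input vehicles satisfying a transversality condition. The sampled-data controller needs an arbitrarily short preview of the reference, and none if the reference wrench is bounded and uniformly continuous. Under the same actuation conditions, with a bounded wrench set and finite preview, the best overshoot exponent of each reference is exactly $1$ or $1/2$.

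## I. Introduction

In a Vertical Take-Off and Landing Unmanned Aerial Vehicle (VTOL UAV), force and torque come from the same actuators. With tilted rotors, a gimballed engine or a failed propeller, a torque command may produce a force that cannot be cancelled, and some torque directions may be missing. Even in a standard quadrotor, the rotor limits tie the available torque to the thrust. Most tracking designs nevertheless treat force and torque as separate inputs.

Invernizzi, Lovera and Zaccarian [1] combine a cascaded controller with a dynamic attitude planner, in the line of [2]. Their main result [1, Thm. 2] is robust uniform asymptotic tracking from any position error and from a sublevel set of attitude errors. The torque is unconstrained and independent of the force, and the vertical component of the reference force stays away from zero. Hybrid feedback gives a global basin for vectored-thrust vehicles [3]. The strongest result with bounded inputs that we know is due to Martins, Cardeira and Oliveira [4]. It gives robust global and semi-global exponential tracking with one thrust and three decoupled torques, provided that the vertical reference acceleration is smaller than gravity and the torque limits exceed explicit worst-case estimates. References with vanishing thrust are tracked in a practical sense in [5]. For coupled vehicles, whose actuation is classified in [6], Orelli, Mizzoni and Franchi [7] prove local exponential stability of hovering. They also review results for specific platforms, including almost global tracking for tilted quadrotors.

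We extend the conclusion of [1, Thm. 2] in three ways.

1. Under an algebraic condition on the actuators, tracking is global and respects a convex wrench constraint with arbitrary coupling. Any uniform positive margin suffices, and references with bounded angular velocity need no further smoothness or thrust condition (Theorem 1).
2. The condition is necessary for our tracking estimate when the vehicle has at least four inputs, or three transversal ones (Corollary 1). In particular, two torque directions are generically enough.
3. For bounded wrench sets satisfying the condition, we determine the best overshoot exponent of every such reference (Theorem 3).

Unlike the feedback of [1], our controller is sampled and has memory. It also does not modify an infeasible attitude reference.

Several of our tools are known. The actuation condition is the indefiniteness of a vector-valued quadratic form, used by Bullo and Lewis [8] for local controllability at rest. Oscillatory inputs that exploit this form give local stabilization at zero velocity [9] and approximate tracking with large inputs [10], [11]. We need instead an estimate with small inputs that is uniform along moving references. Its proof uses Goh's transformation [12], and its repeated application is a form of iterative state steering [13]. Our torque condition, and the use of recurrence of the free rigid body, come from Crouch's study of attitude controllability [14]. Exponential attitude stabilization with two torques, in a homogeneous norm, appears in [15]. The necessity proof is a quadratic drift argument of the kind studied in [16].

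Sections II and III describe the model and the problem. Sections IV and V give the controller and the main results, which are applied to three kinds of platform in Section VI. The proofs are in Section VII and the Appendix.

### A. Notation

The Euclidean norm is $|\cdot|$, the $L^p$ norm is $\|\cdot\|_p$, the canonical basis vectors are $e_i$, and $\hat\omega y=\omega\times y$. The map $\mathrm{sat}_\rho$ is the projection onto the ball of radius $\rho$, and $\angle(R)$ is the rotation angle of $R\in SO(3)$. A state is $s=(x,v,a)$, where $a=(R,\omega)$ is the attitude state. We use the distances
$$\mathrm{dist}(a,a')=\angle(RR'^T)+|\omega-\omega'|,$$
$$\mathrm{dist}(s,s')=|x-x'|+|v-v'|+\mathrm{dist}(a,a').$$
For $b=(b_x,b_v)\in\mathbb R^6$ we write $s+b=(x+b_x,v+b_v,a)$. In proofs, the positive constant $c$ may change from line to line.

## II. Dynamical model for UAVs with coupled actuation

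The vehicle is a rigid body with mass $m>0$ and inertia $J=J^T>0$:
$$\dot x=v,\quad m\dot v=-mge_3+Rf,\quad \dot R=R\hat\omega,\quad J\dot\omega=J\omega\times\omega+\tau. \tag{1}$$
The wrench $w=(f,\tau)$ must belong to a convex set $W\subset\mathbb R^6$. Throughout, $W$ is either bounded or, as in [1], of the form $\mathcal F\times\mathbb R^3$ with $\mathcal F$ bounded. Define
$$V=\mathrm{span}(W-W),\quad \mathcal T=\{\tau:(f,\tau)\in V\text{ for some }f\},\quad N=\{f:(f,0)\in V\}.$$
These are the available directions of wrench, torque and zero-moment force. The number of independent inputs is $\dim V=\dim\mathcal T+\dim N$. A wrench $w$ has *margin* $\varepsilon$ if $w+u\in W$ for all $u\in V$ with $|u|\le\varepsilon$.

**Assumption 1.** Some wrench $w_0=(f_0,0)$ has positive margin.

This holds for any vehicle that can hover with its actuators strictly inside their limits. The effect of small oscillations is described by the quadratic map
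$$Q(f,\tau)=(f\times J^{-1}\tau,\ \tau\times J^{-1}\tau). \tag{2}$$

**Property 1.** For every nonzero $\xi\in V^\perp$, the form $\xi^TQ$ takes both signs on $V$.

**Property 2.** Either $\dim\mathcal T=3$, or $\dim\mathcal T=2$ and $\tau^TJ^{-1}\tau$ is not constant on the unit circle of $\mathcal T$.

Property 2 does not involve the coupling. The next result is proved in Appendix A.

**Proposition 1.** Property 1 implies Property 2. The two are equivalent if
$$\dim V\ge4\quad\text{or}\quad JN\not\subset\mathcal T. \tag{3}$$

## III. Control problem: admissible trajectories and tracking estimate

**Definition 1.** A reference $s_d$ is *admissible* if it solves (1) on $[0,\infty)$ with a measurable, locally bounded wrench $w_d=(f_d,\tau_d)$, and there are $\varepsilon,\omega_M>0$ such that $w_d(t)$ has margin $\varepsilon$ and $|\omega_d(t)|\le\omega_M$ for all $t$.

We decrease $\varepsilon$, if needed, so that $w_0$ also has margin $\varepsilon$. The tracking error is $E(t)=\mathrm{dist}(s(t),s_d(t))$. A *perturbation of size $\delta$* consists of state measurement errors of at most $\delta$ and a measurable disturbance wrench of norm at most $\delta$, added to $w$ in (1). The disturbance need not lie in $V$.

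**Definition 2.** A reference is *trackable with exponent* $\alpha\in(0,1]$ if there are a controller with values in $W$ and constants $c,\lambda>0$ with the following property. For every $D>0$ there are $c_D,\delta_D>0$ such that, if the controller is started at any $t_0\ge0$ with $E(t_0)\le D$, then
$$E(t)\le c_D\,E(t_0)^\alpha e^{-\lambda(t-t_0)}+c\,\delta^\alpha\qquad\forall t\ge t_0 \tag{4}$$
under every perturbation of size $\delta\le\delta_D$.

The controller does not depend on $D$ or $\delta$. For $\delta=0$, estimate (4) therefore gives uniform global asymptotic tracking, with exponential convergence. A controller has *preview* $\ell$ if at time $t$ it uses the reference and its wrench only up to time $t+\ell$.

## IV. Sampled stabilization of the error dynamics

Fix a sampling period $T>0$ and a rate $\lambda>0$. At $t_k=t_0+kT$ the controller receives a measurement $\check s_k=(\check x_k,\check v_k,\check a_k)$. It selects an *arc*, meaning a solution $s_p$ of (1) on $[t_k,t_{k+1}]$ with wrench $w_p(t)\in W$, and applies $w=w_p+u$ with a correction $u(t)\in V$.

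### A. Wrench correction and error dynamics

Near an arc, write $R=e^{\hat\eta}R_p$ and use the coordinates $z=(q,\pi)\in\mathbb R^{12}$, where
$$q=(x-x_p,\ \eta),\qquad \pi=(\pi_f,\pi_\tau)=\big(mR^T(v-v_p),\ J(\omega-\omega_p)\big).$$
For $|\eta|\le1$, differentiation along (1) gives
$$\dot q=A(t,q)\pi,\qquad \dot\pi=G(t,q)+C(t)\pi+Q(\pi)+u, \tag{5}$$
with
$$\begin{aligned}
A(t,q)&=\mathrm{diag}\big(e^{\hat\eta}R_p/m,\ \Lambda(\eta)R_pJ^{-1}\big),\\
G(t,q)&=\big((I-R_p^Te^{-\hat\eta}R_p)f_p,\ 0\big),\\
C(t)\pi&=\big(\pi_f\times\omega_p,\ \pi_\tau\times\omega_p+J\omega_p\times J^{-1}\pi_\tau\big).
\end{aligned}$$
Here $\Lambda$ is the inverse of the left-trivialized differential of the exponential map. It is smooth and $\Lambda(0)=I$. The nominal torque $\tau_p$ does not appear in (5). With $A_0=A(t,0)$ and $G_0=D_qG(t,0)$, the linearization is
$$\dot z=L(t)z+Bu,\qquad L=\begin{bmatrix}0&A_0\\G_0&C\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_6\end{bmatrix}. \tag{6}$$
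The following lemma, proved in Section VII-A, holds even when (6) is not controllable with inputs in $V$.

**Lemma 1** *(Uniform steering).* Let Property 1 hold and fix $\Delta,\varepsilon,\kappa,\ell>0$. There are $r_0,c_0>0$ with the following property. Take any arc on $[0,T]$ with $|\omega_p|\le\Delta$, any initial state with $x(0)=x_p(0)$ and $v(0)=v_p(0)$, and any $b\in\mathbb R^6$ such that
$$r:=\mathrm{dist}(a(0),a_p(0))+|b_x|+|b_v|\le r_0.$$
Then there is a correction $u:[0,T]\to V$, with $|u|\le\varepsilon/2$, for which
$$\mathrm{dist}(s(t),s_p(t))\le c_0\sqrt r\ \text{ on }[0,T],\qquad \mathrm{dist}(s(T),s_p(T)+b)\le\kappa r.$$
The value $u(t)$ depends on the arc only up to time $t+\ell$. For a family of arcs whose wrenches have a common bound and a common modulus of continuity, the same holds with $\ell=0$.

The controller applies Lemma 1 with $\check s_k$ as the initial state. Along the predicted solution, $f$ and $\omega$ are uniformly bounded. Gronwall's inequality thus shows that a small perturbation of size $\delta$ moves this solution by $O(\delta)$ over one period. Hence, with $c_1$ independent of $k$ and $r$,
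$$\mathrm{dist}(s(t),s_p(t))\le c_0\sqrt r+c_1\delta,\qquad \mathrm{dist}(\check s_{k+1},s_p(t_{k+1})+b)\le\kappa r+c_1\delta. \tag{7}$$
All arcs used below have margin $\varepsilon/2$, so that $w\in W$.

### B. Tracking mode

Apply Lemma 1 with $\Delta=\omega_M$ and $\kappa=e^{-2\lambda T}/(12(1+T))$, and set $\rho=r_0/3$. Let $e_x=\check x_k-x_d(t_k)$ and $e_v=\check v_k-v_d(t_k)$. The tracking mode selects $w_p=w_d$ and
$$s_p(t)=s_d(t)+\big(e_x+(t-t_k)e_v,\ e_v\big),\qquad b=-\big(\mathrm{sat}_\rho(e_x+Te_v),\ \mathrm{sat}_\rho(e_v)\big). \tag{8}$$
This is an arc because (1) is invariant under translations at constant velocity.

**Lemma 2.** Let Property 1 hold and let the reference be admissible. If the tracking mode starts with $\mathrm{dist}(\check a_0,a_d(t_0))\le\rho$, then for all sufficiently small $\delta$ it remains well defined and gives (4) with $\alpha=1/2$. The bound on $\delta$ does not depend on $D$.

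The proof is in Section VII-B.

## V. Attitude planning for global recovery

### A. Planner construction

If $\mathrm{dist}(\check a_0,a_d(t_0))>\rho$, the controller first runs an attitude planner. The planner joins the *past* reference by torque-free arcs. It then replays the recorded reference slightly faster, until it catches up with the present one.

Let $\varphi$ be the time-$T$ map of the torque-free attitude dynamics, and let $\mathcal K_H=\{(R,\omega):|J\omega|\le H\}$. The next lemma is proved in Appendix B.

**Lemma 3.** For all $H,\varrho>0$ there is $n_*$ such that any $a,a'\in\mathcal K_H$ are joined by a chain $a=a_0,\dots,a_n=a'$ in $\mathcal K_H$, with $1\le n\le n_*$ and $\mathrm{dist}(\varphi(a_k),a_{k+1})\le\varrho$.

Choose an integer $M\ge1$ and put $\beta=1+1/M$. We take $M$ so large that $\omega_M/M\le\rho/2$ and, if $W$ is bounded, $(\beta^2-1)\,\mathrm{diam}\,W\le\varepsilon/2$. Let $H$ be the least integer not smaller than $|J\check\omega_0|$ and $2\|J\|\omega_M$. During recovery, Lemma 1 is used with $\Delta=\|J^{-1}\|H$, $\kappa=1/4$ and $b=0$. Denote its radius by $r_H$ and set $\varrho=\min\{r_H,\rho\}/2$.

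*Joining.* Take a chain from $a_0=\check a_0$ to $a_n=(R_d(t_0),\beta\omega_d(t_0))$. For $k<n$, the planned attitude on $[t_k,t_{k+1}]$ is the torque-free motion from $a_k$, and $w_p=w_0$.

*Replay.* On $[t_n,t_{(M+1)n}]$, set
$$\varsigma(t)=t_0+\beta(t-t_n),\qquad a_p(t)=\big(R_d(\varsigma),\ \beta\omega_d(\varsigma)\big). \tag{9}$$
This motion is generated by the torque $\beta^2\tau_d(\varsigma)$. If $W$ is bounded, take $w_p=w_0+\beta^2(w_d(\varsigma)-w_0)$. It differs from $w_d(\varsigma)$ by a vector of $V$ of norm at most $\varepsilon/2$. If $W=\mathcal F\times\mathbb R^3$, take $w_p=(f_d(\varsigma),\beta^2\tau_d(\varsigma))$. In both cases $w_p$ has margin $\varepsilon/2$.

In both stages, the position and velocity of each arc start from their measured values. We have $\varsigma(t)\le t$, with equality at $t_{(M+1)n}$, so the planner itself needs no preview. At that time the controller switches permanently to the tracking mode.

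### B. Complete closed loop

**Theorem 1.** Let Assumption 1 and Property 1 hold, and fix any $T,\lambda,\ell>0$. Every admissible reference is trackable with exponent $1/2$ and rate $\lambda$ by the above controller, with sampling period $T$ and preview $\ell$. If $w_d$ is bounded and uniformly continuous, no preview is needed. The design parameters and the constants in (4) depend on the reference only through $\varepsilon$ and $\omega_M$ and, in the second case, through the bound and the modulus of continuity of $w_d$.

*Proof.* If the tracking mode starts at $t_0$, Lemma 2 applies. Otherwise $E(t_0)\ge\rho/2$, provided that $\delta\le\rho/2$. For $E(t_0)\le D$ only finitely many values of $H$ occur. We can thus choose $\delta_D$ so that, for each of them, (7) holds and $c_1\delta\le\varrho/2$.

At the first recovery step $r=0$. If $r\le2\varrho$ at some step, then by (7) the next measurement is within $\varrho$ of the end of the arc. The planned attitude state jumps by at most $\varrho$, so again $r\le2\varrho\le r_H$. Recovery is therefore well defined. At its end, the measured attitude state is within $\varrho+\omega_M/M\le\rho$ of the reference.

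Recovery lasts at most $(M+1)n_*T$, and the force is bounded. Its duration and the error during it are thus bounded in terms of $D$. Apply Lemma 2 from the switching time. Since $E(t_0)\ge\rho/2$, enlarging $c_D$ gives (4) on $[t_0,\infty)$.

Finally, if $w_d$ is bounded and uniformly continuous, the wrenches of all selected arcs share a bound and a modulus of continuity. Lemma 1 then applies with $\ell=0$. ∎

**Remark 1.** Lizárraga [17] found obstructions to continuous memoryless feedbacks that stabilize all trajectories of certain underactuated systems. They do not apply here, because our controller has memory and uses either preview or a fixed modulus of continuity.

The converse holds for all controllers, including those that know the entire reference. Call a reference *steady* if it has constant attitude and wrench $w_0$. Hovering is an example when $|f_0|=mg$.

**Theorem 2.** Let Assumption 1 hold.

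1. If Property 2 fails, no steady reference is trackable with an exponent above $1/3$. If $\dim\mathcal T<3$, none is trackable with an exponent above $1/2$.
2. If the zero wrench has positive margin and Property 1 fails, free fall at constant attitude is not trackable with an exponent above $1/3$.

The proof is in Section VII-C. Together with Theorem 1 and Proposition 1, it gives the following classification.

**Corollary 1.** Under Assumption 1 and (3), these statements are equivalent:

1. Every admissible reference is trackable with exponent $1/2$.
2. Some steady reference is trackable with an exponent above $1/3$.
3. Property 2 holds.

If the zero wrench has positive margin, statement 1 is equivalent to Property 1, whether or not (3) holds.

### C. The best exponent of a given reference

Consider (6) along $s_p=s_d$. Call it *uniformly stabilizable* if there are $k_*,c>0$ with the following property. For all $t\ge0$ and $\zeta\in\mathbb R^{12}$, some input in $V$ with $|u|\le c|\zeta|$ takes $z(t)=\zeta$ to $|z(t+k)|\le|\zeta|/2$, for some integer $1\le k\le k_*$.

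**Theorem 3.** Let Assumption 1 and Property 1 hold, and let the reference be admissible. If (6) is uniformly stabilizable, the reference is trackable with exponent $1$ and finite preview. If it is not, and $W$ is bounded, no exponent above $1/2$ is achievable.

**Proposition 2.** Let $\dim\mathcal T=3$, and let $\Pi$ be the orthogonal projector onto $N$. Along an admissible reference, (6) is uniformly stabilizable in each of these cases:

1. $f_d(t)\in N$ for all $t$, $\dot v_d$ is continuous, and $\inf_t|g+\dot v_{d_3}(t)|>0$.
2. $v_d$ is bounded and $\inf_t|\Pi R_d(t)^Te_3|>0$.

The proofs are in Section VII-D and Appendix C.

## VI. Examples: decoupled, coupled and three-input platforms

**(a) The platforms of [1].** Here $W=\mathcal F\times\mathbb R^3$, where $\mathcal F$ is a thrust segment or a truncated cone. Assumption 1 and Property 1 hold. A reference satisfying Assumption 1 and Definition 1 or 2 of [1] is admissible, from the time $\bar t$ specified there in the latter case. It also falls under case 1 of Proposition 2. It is therefore trackable with exponent $1$ and finite preview from every initial state, whereas the basin guaranteed in [1] restricts both attitude and angular velocity. Taking for $\mathcal F$ the ball whose radius is the thrust limit covers all references of [1, Thm. 2].

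**(b) Multirotors with rotor limits.** Let $W$ be the image of a box of rotor thrusts under any constant mixer matrix. Suppose that the torque block has rank three and that hovering is possible in the interior of the box. Then $0\ne f_0\in N$, so $\dim V\ge4$. Theorem 1 applies whatever the coupling. By case 2 of Proposition 2, hovering is trackable with exponent $1$.

Coupling can force the exponent $1/2$, even with three torques and positive thrust. Let $W$ be bounded, let $J=\mathrm{diag}(J_1,J_2,J_3)$ with $J_3>J_1$, and let the inputs be $(f_3,\tau)$, with $f=f_3e_3+k_c\tau_2e_1$ and $k_c>0$. Consider the roll $R_d=e^{\Omega t\hat e_1}$ with wrench $w_0=(T_0e_3,0)$, $T_0>0$. Put $y=R^Te_1$. To first order about this reference,
$$m\dot v_1=T_0y_3+k_c\tau_2,\qquad \tau_2=J_2\dot\omega_2-(J_3-J_1)\Omega\omega_3,\qquad \dot y_2=\Omega y_3-\omega_3.$$
If $T_0=k_c(J_3-J_1)\Omega^2$, the linearization conserves $mv_1-k_cJ_2\omega_2-k_c(J_3-J_1)\Omega y_2$ for every input. It is then not stabilizable, and the best exponent is exactly $1/2$.

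**(c) A single gimballed engine.** Let a force in a truncated cone around $e_3$, with $mge_3$ in its interior, act at the body point $-d_0e_3$, where $d_0>0$. There is no other actuator. Then $\dim V=3$, $N=\mathrm{span}\,e_3$ and $\mathcal T=e_3^\perp$, so (3) holds. For diagonal $J$, every admissible full-pose reference is trackable with exponent $1/2$ if and only if $J_1\ne J_2$.

## VII. Proofs of the main results

### A. Proof of Lemma 1

For $r=0$ take $u=0$. Let $0<r\le1$. The construction has two parameters, an integer $K\ge1$ and a number $\theta\in(0,1]$. The constants $c$ do not depend on $r$, $K$, $\theta$ or the arc.

*Step 1: a virtual input.* Let $q^*$ be the cubic polynomial with
$$q^*(0)=q(0),\quad \dot q^*(0)=A_0(0)\pi(0),\quad q^*(T)=(b_x,0),\quad \dot q^*(T)=(b_v,0).$$
Set $\pi^*=A_0^{-1}\dot q^*$ and $\nu=\dot\pi^*-G_0q^*-C\pi^*$. Then $z^*=(q^*,\pi^*)$ solves $\dot z^*=Lz^*+B\nu$ from $z(0)$, and $z^*(T)$ represents the state $s_p(T)+b$. The matrices $L$, $A_0^{-1}$ and $\frac{d}{dt}A_0^{-1}$ are uniformly bounded, so $|z^*|+|\nu|\le cr$. The value $\nu(t)$ needs no preview, but it may lie outside $V$.

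*Step 2: decomposition.* The convex cone generated by $V$ and $Q(V)$ is $\mathbb R^6$. Otherwise it would lie in a half-space $\{w:\xi^Tw\ge0\}$ with $\xi\ne0$. This would give $\xi\perp V$ and $\xi^TQ\ge0$ on $V$, against Property 1.

Express the twelve vectors $\pm e_i$ in this cone and take nonnegative combinations. This yields fixed vectors $y_1,\dots,y_l\in V$, $l\ge1$, such that every $\bar\nu\in\mathbb R^6$ can be written as
$$\bar\nu=\bar\nu^0+\sum_{i=1}^l\gamma_iQ(y_i),\qquad \bar\nu^0\in V,\quad \gamma_i\ge0,\quad |\bar\nu^0|+\sum_i\gamma_i\le c|\bar\nu|. \tag{10}$$

*Step 3: pulses.* Divide $[0,T]$ into equal consecutive intervals $I_0,\dots,I_{K-1}$. For $1\le j\le K-1$, apply (10) to $\nu_j=\int_{I_{j-1}}\nu\,dt$, obtaining $\nu_j^0$ and $\gamma_{ji}$. All of them are bounded by $cr/K$.

Assume $\theta\le T/l$ and put $h=\theta/K$. Inside $I_j$ choose $l$ non-overlapping intervals $I_{ji}=[t_{ji},t_{ji}+h]$. Fix a 13-dimensional subspace $\mathcal P\subset C_c^\infty(0,1)$. For profiles $\psi_{ji}\in\mathcal P$ with $\|\psi_{ji}\|_2=1$, to be selected below, define
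$$\sigma(t)=\sum_{j,i}\sqrt{\gamma_{ji}/h}\;\psi_{ji}\Big(\frac{t-t_{ji}}h\Big)y_i,\qquad u=\dot\sigma+u^0,$$
where $u^0=0$ on $I_0$ and $u^0=K\nu_j^0/T$ on $I_j$ for $j\ge1$. Then $u(t)\in V$ and $\sigma(0)=\sigma(T)=0$. The pulses have disjoint supports, so
$$\int_{I_j}\big(Q(\sigma)+u^0\big)dt=\int_{I_{j-1}}\nu\,dt,\qquad 1\le j\le K-1. \tag{11}$$
The support of $\sigma$ has measure at most $l\theta$, and all norms on $\mathcal P$ are equivalent. Therefore
$$\|\sigma\|_2^2\le cr,\quad \|\sigma\|_1\le c\sqrt{\theta r},\quad |\sigma|\le c\sqrt{r/\theta},\quad |u|\le c\big(r+K\theta^{-3/2}\sqrt r\big). \tag{12}$$

*Step 4: the endpoint.* Put $\tilde z=z-B\sigma$. As long as $|\tilde z|\le1$, equation (5) gives
$$\dot{\tilde z}=L\tilde z+LB\sigma+B\big(Q(\sigma)+u^0\big)+\mathcal R,\qquad |\mathcal R|\le c|\tilde z|\big(|\tilde z|+|\sigma|\big). \tag{13}$$
Indeed, the two blocks of $\mathcal R$ are $(A-A_0)(\tilde\pi+\sigma)$ and $G-G_0q+Q(\tilde\pi+\sigma)-Q(\sigma)$, where $\tilde\pi=\pi-\sigma$. It follows that
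$$|\dot{\tilde z}|\le c(1+|\sigma|)|\tilde z|+c\big(|\sigma|+|\sigma|^2+r\big).$$
By Gronwall's inequality and (12), $|\tilde z|\le c(r+\sqrt{\theta r})$. For small $r$ this bound is below $1$, so it holds on all of $[0,T]$. Consequently
$$|z|\le c\sqrt{r/\theta},\qquad \|\mathcal R\|_1\le cr(r+\theta). \tag{14}$$

Let $\Phi$ be the transition matrix of $L$, and put $\Gamma(t)=\Phi(T,t)L(t)B$ and $\Xi=\int_0^T\Gamma\sigma\,dt$. Since $z(T)=\tilde z(T)$,
$$z(T)-z^*(T)=\Xi+\int_0^T\Phi(T,t)B\big(Q(\sigma)+u^0-\nu\big)dt+\int_0^T\Phi(T,t)\mathcal R\,dt.$$
In the middle integral, match the terms by (11). The matrix $\Phi(T,\cdot)$ varies by at most $c/K$ on $I_{j-1}\cup I_j$, and $Q(\sigma)$, $u^0$ and $\nu$ have $L^1$ norms at most $cr$. The unmatched part of $\nu$, on $I_{K-1}$, contributes at most $cr/K$. Hence
$$|z(T)-z^*(T)|\le|\Xi|+cr\big(K^{-1}+\theta+r\big). \tag{15}$$
The left side bounds $\mathrm{dist}(s(T),s_p(T)+b)$ up to a uniform factor. It remains to control $\Xi$, which is linear in $\sigma$ and could be of order $\sqrt r$.

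*Step 5: profiles with preview.* The condition
$$\int_{I_{ji}}\Phi(t_{ji},t)L(t)By_i\,\psi_{ji}\Big(\frac{t-t_{ji}}h\Big)dt=0$$
consists of twelve homogeneous linear equations on $\mathcal P$. It thus has a solution of unit norm, which depends only on the arc over $I_{ji}$. Multiplication by $\Phi(T,t_{ji})$ shows that this choice gives $\Xi=0$. Fix $\theta$ small, then $K$ large with $h\le\ell$, and then $r_0$ small. The claims follow from (12), (14) and (15).

*Step 6: profiles without preview.* Let $\varpi$ be the common modulus of continuity, taken nondecreasing and with $\varpi(h)\ge h$. Use a single unit profile $\psi\in\mathcal P$ with $\int\psi\,dt=\int t\psi\,dt=0$.

The matrix $LB$ depends only on $R_p$ and $\omega_p$. Hence
$$\dot\Gamma=\Phi(T,t)\Big(\tfrac{d}{dt}(LB)-L^2B\Big)$$
involves the bounded wrench $w_p$ but none of its derivatives, and it has modulus of continuity $c\varpi$. On each $I_{ji}$, the function $\Gamma$ is therefore within $ch\varpi(h)$ of an affine function, whose integral against the pulse vanishes. Thus
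$$|\Xi|\le ch\varpi(h)\|\sigma\|_1\le c\sqrt r\,\varpi(1/K)/K.$$
Let $K$ be the least positive integer with $K^2r\ge\varpi(1/K)$. Then $|\Xi|\le cr\sqrt{\varpi(1/K)}$. As $r\to0$, we have $K\to\infty$, because $K^3r\ge1$. We also have $K\sqrt r\to0$, because $(K-1)^2r<\varpi(1/(K-1))$. Fix $\theta$ small and then $r_0$ small. The claims again follow from (12), (14) and (15). ∎

### B. Proof of Lemma 2

Let $X_k$, $Y_k$ and $Z_k$ be the measured distances from the reference in position, velocity and attitude state, and let $\check E_k$ be their sum. Put $\iota=\rho/(2(1+T))$. Take $\delta$ so small that (7) holds and $\max\{1,c_1\}\delta\le\iota/2$.

If $Z_k\le\rho$, the quantity $r$ of Lemma 1 satisfies $r\le3\rho=r_0$ and $r\le(1+T)\check E_k$. In particular, $\kappa r+c_1\delta\le\iota$. By (7) and (8),
$$Z_{k+1}\le\iota,\quad Y_{k+1}\le\max\{Y_k-\rho,0\}+\iota,\quad X_{k+1}\le\max\{X_k+TY_k-\rho,0\}+\iota.$$
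The mode is thus well defined for all $k$. Moreover, $Y_{k+1}\le\max\{Y_k-\rho/2,\iota\}$. Once $Y_k\le\iota$, also $X_{k+1}\le\max\{X_k-\rho/2,\iota\}$. Hence there is an index $j$ such that $X_k,Y_k\le\iota$ for all $k\ge j$. Both $j$ and the error on $[t_0,t_j]$ are bounded in terms of $D$.

For $k\ge j$ the saturations in (8) are inactive, so $s_p(t_{k+1})+b=s_d(t_{k+1})$. Then (7) gives
$$\check E_{k+1}\le e^{-2\lambda T}\check E_k+c_1\delta.$$
Between the samples, $E(t)\le(1+T)\check E_k+c_0\sqrt{(1+T)\check E_k}+c_1\delta$. Since $\check E_k\le2\rho$, we obtain
$$E(t)\le c\,\check E_j^{1/2}e^{-\lambda(t-t_j)}+c\sqrt\delta,\qquad t\ge t_j.$$
If $E(t_0)\le\iota/2$, we may take $j=0$, and $\check E_0\le E(t_0)+\delta$ gives (4). Otherwise $E(t_0)$ is bounded below, and (4) follows by enlarging $c_D$. ∎

### C. Proof of Theorem 2

We start with item 2. Along free fall at constant attitude, $f_d=0$, $\omega_d=0$ and $W\subset V$. For every attitude of the vehicle, the momentum error then obeys
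$$\dot\pi=Q(\pi)+w,\qquad w\in V.$$
Let $P$ be the orthogonal projector onto $V^\perp$, and take a unit vector $\xi\in V^\perp$. Start at the reference pose with $\pi(0)=r\xi$, where $r>0$ is small, and let $\delta=0$. Estimate (4) gives $|\pi(t)|\le cr^\alpha e^{-\lambda t}$. Therefore
$$|P\pi(t)|=\Big|\int_t^\infty PQ(\pi)\,dt'\Big|\le cr^{2\alpha}e^{-2\lambda t}. \tag{16}$$
At $t=0$ this reads $r\le cr^{2\alpha}$, so $\alpha\le1/2$.

If Property 1 fails, choose $\xi$ with $\xi^TQ\ge0$ on $V$. Since $\pi-P\pi\in V$, we have $\xi^TQ(\pi)\ge-c|\pi||P\pi|$. By (16),
$$-r=\int_0^\infty\xi^TQ(\pi)\,dt\ge-cr^{3\alpha}.$$
Letting $r\to0$ gives $\alpha\le1/3$.

For item 1, the angular momentum obeys $\dot\pi_\tau=\pi_\tau\times J^{-1}\pi_\tau+\tau$, and $\tau\in\mathcal T$ because $w-w_0\in V$. Apply the same argument to this equation, with $\mathcal T$ in place of $V$. It gives $\alpha\le1/2$ whenever $\mathcal T\ne\mathbb R^3$. If Property 2 fails, Appendix A provides a unit vector $\mu\perp\mathcal T$ with $\mu^T(\tau\times J^{-1}\tau)\ge0$ on $\mathcal T$. Hence $\alpha\le1/3$. ∎

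### D. Proof of Theorem 3

Suppose that (6) is uniformly stabilizable. Given a measured error $\check z$, apply $w_d+u$ for $k$ time units, where $u$ and $k$ are those associated with $\zeta=\check z$, and repeat. If $|\check z|\le r_1$ with $r_1$ small, the wrench lies in $W$. For small $\delta$, Gronwall's inequality gives $|z|\le c(|\check z|+\delta)$ during the step, and
$$|\check z^+|\le\tfrac12|\check z|+c|\check z|^2+c\delta\le\tfrac34|\check z|+c\delta$$
at its end. The ball of radius $r_1$ is thus invariant for small $\delta$, and (4) holds there with $\alpha=1$.

Outside this ball, run the controller of Theorem 1 until a measurement falls inside it. For small $\delta_D$, the time this takes and the error meanwhile are bounded in terms of $D$. Enlarging $c_D$ gives (4) globally, with finite preview.

Conversely, let $W$ be bounded and let (4) hold with $\alpha>1/2$. Start the unperturbed closed loop at any time $t$ from $z=re_i$, with $r$ small. The solution satisfies (6) up to a term bounded by $c|z|^2$, and $|u|\le\mathrm{diam}\,W$. Its samples $z_k=z(t+k)$ thus satisfy the unit-step version of (6) up to additive defects $d_k$, with $\sum_k|d_k|\le cr^{2\alpha}$.

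Since $2\alpha>1$, we can fix a small $r$ and take linear combinations over $i$. For every $t$ and $\zeta$, this gives an input in $V$ and a sequence with
$$z_0=\zeta,\qquad \sum_k|z_k|+\|u\|_\infty\le c_2|\zeta|,\qquad \sum_k|d_k|\le|\zeta|/2,$$
where $c_2$ does not depend on $t$. Cancel each defect $d_k$ by adding the sequence and input associated with time $t+k+1$ and vector $-d_k$, extended by zero to earlier times. This halves the bound on the total defect.

Iterating gives a convergent series. Its sum is an exact solution of (6) with $\sum_k|z_k|+\|u\|_\infty\le2c_2|\zeta|$. Some $k$ with $1\le k\le\lceil4c_2\rceil$ then has $|z_k|\le|\zeta|/2$, so (6) is uniformly stabilizable. ∎

## VIII. Conclusions

Robust global tracking of admissible references requires neither force–torque decoupling nor a large actuation margin. Under Assumption 1 and condition (3), the square-root estimate holds for all such references exactly when Property 2 does. The necessity statement concerns estimate (4) and does not exclude weaker forms of convergence.

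The constants have not been optimized, and no numerical performance claim is made. The pulse frequency is fixed in the design with preview, but grows as the error vanishes in the design without it. Actuator bandwidth limits, and the planning of a feasible attitude for a given position trajectory of a coupled vehicle, remain to be studied.

## Appendix

### A. Proof of Proposition 1

Write $\xi=(p,\mu)\in V^\perp\setminus\{0\}$.

First let $p=0$, so that the condition $\xi\perp V$ means $\mu\perp\mathcal T$. The form equals $(\mu\times\tau)^TJ^{-1}\tau$. If $\dim\mathcal T=3$, there is no such $\mu$. If $\dim\mathcal T\le1$, the form is semidefinite on $\mathcal T$. If $\dim\mathcal T=2$ and $|\mu|=1$, it is half the derivative of $\tau^TJ^{-1}\tau$ along the unit circle of $\mathcal T$. It then takes both signs unless this function is constant, in which case it vanishes. Thus Property 2 is equivalent to Property 1 restricted to $p=0$.

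Now assume Property 2 and (3), and let $p\ne0$. Then $p\perp N$. For $n\in N$ and $\gamma\in\mathbb R$, adding $(\gamma n,0)$ to $(f,\tau)\in V$ changes $\xi^TQ$ by $\gamma(p\times n)^TJ^{-1}\tau$. The form therefore takes both signs unless $J^{-1}\mathcal T\perp p\times N$.

Suppose that this orthogonality holds. Since $\dim(p\times N)=\dim N$, it forces $\dim V\le3$, and so $\dim N\le1$. If $N$ is spanned by $n\ne0$, then $J^{-1}\mathcal T=(p\times n)^\perp$ contains $n$. Hence $JN\subset\mathcal T$, which is also true if $N=\{0\}$. This contradicts (3). ∎

### B. Proof of Lemma 3

The set $\mathcal K_H$ is compact, connected and invariant under $\varphi$. The torque-free vector field is divergence-free for the product of the Haar and Lebesgue measures, so $\varphi$ preserves this measure.

Cover $\mathcal K_H$ by finitely many nonempty relatively open sets $U$ such that $U$ and $\varphi(U)$ have diameter at most $\varrho$. Each $U$ has positive measure. By Poincaré's recurrence theorem, it contains a point $y$ with $\varphi^{n_U}(y)\in U$ for some $n_U\ge2$. Any $a,a'\in U$ are then joined by the chain
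$$a,\ \varphi(y),\ \dots,\ \varphi^{n_U-1}(y),\ a'.$$
By connectedness, any two sets of the cover are linked by a sequence of distinct sets in which consecutive ones overlap. Concatenating the chains proves the claim with $n_*=\sum_Un_U$. ∎

### C. Proof of Proposition 2

For a unit vector $p$ and a window $[t,t+T_1]$, define
$$\mathcal I=\int_t^{t+T_1}R_df_d\,dt',\qquad S=|p\times\mathcal I|+\int_t^{t+T_1}|\Pi R_d^Tp|\,dt'.$$
We claim that $S\to\infty$ as $T_1\to\infty$, uniformly in $t$ and $p$.

In case 1, $|\mathcal I|$ grows at least linearly in $T_1$, and $|p^TR_df_d|\le c|\Pi R_d^Tp|$. Hence $|\mathcal I|\le|p\times\mathcal I|+|p^T\mathcal I|\le cS$. In case 2, $\mathcal I=mgT_1e_3+O(1)$. The second term of $S$ grows linearly for $p$ in a small fixed neighborhood of $\pm e_3$, and the first does so for all other $p$. This proves the claim.

Choose a linear map $F$ with $(F\tau,\tau)\in V$ for all $\tau$. Every input in $V$ has the form $(Fu_\tau+n,u_\tau)$ with $n\in N$. In (6), $\pi_\tau=JR_d^T\dot\eta$. Any $C^2$ function $\eta$ is therefore generated by a torque with $|u_\tau|\le c(|\dot\eta|+|\ddot\eta|)$. The position component $q_x$ obeys
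$$m\ddot q_x=\eta\times R_df_d+R_d(Fu_\tau+n).$$

On a window with $T_1\ge2$, take $\eta=\chi\bar\eta$, with $\bar\eta$ constant, $|\bar\eta|\le1$ and $|n(\cdot)|\le1$. The cutoff $\chi$ vanishes with its derivative at both ends, and equals $1$ outside two fixed transitions of unit length. The torque $u_\tau$ is supported in these transitions. The resulting increments of $m\dot q_x$ form a convex set whose support function at $p$ is at least $S-c$, with $c$ independent of $t$ and $T_1$. Fix $T_1$ so large that this set always contains the unit ball.

Choose inputs for three basis vectors and extend linearly. On any window we can then add any vector $y$ to $\dot q_x$, with an input bounded by $c|y|$, while returning $(\eta,\dot\eta)$ to zero. This adds $P_ty$ to $q_x$, where $\|P_t\|\le c_3$ uniformly in $t$.

Use two such windows, at the beginning and the end of an interval of length $T_2\ge2T_1+2c_3+1$, and call their matrices $P_1$ and $P_2$. Their total effects on velocity and position are
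$$y_1+y_2,\qquad \big((T_2-T_1)I+P_1\big)y_1+P_2y_2.$$
This map has a uniformly bounded inverse, because $(T_2-T_1)I+P_1-P_2$ does.

From any $\zeta$, first bring $(\eta,\dot\eta)$ to zero in unit time along a cubic. Then cancel the remaining position and velocity errors with the two windows. With $T_2$ an integer, this steers (6) to zero in time $1+T_2$, with $|u|\le c|\zeta|$. ∎
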